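\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{A Newton--bisection method with optimal rate for finding a singularity of locally Lipschitz continuous vector fields on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that Clarke regularity alone suffices to compute a singularity of a locally Lipschitz continuous vector field at a linear rate that depends only on the dimension. On any complete $n$-dimensional Riemannian manifold, we give a deterministic method that uses one value of the field per iteration and no other information about it. If the field has a regular singularity, the method converges to a singularity with R-linear rate $\rho_n=(n/(n+1))^{1/n}$, whatever the condition number. Semismoothness is not assumed. The same conclusion holds if the field has a singularity of nonzero index whose convexified graphical derivative does not vanish. On this larger class, we prove that $\rho_n$ is exactly the optimal rate for every even $n$, even among methods that use derivatives. For odd $n\geq3$, the optimal rate lies between $\rho_{n-1}$ and $\rho_n$. Furthermore, we establish a Kantorovich-type theorem with no hypothesis on the linearization error and with an evaluation bound logarithmic in the condition number.
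\end{abstract}

\section{Introduction}

The local theory of the nonsmooth Newton method rests on two hypotheses. The first is \emph{regularity}: every element of the Clarke generalized derivative at the solution is non-singular. The second is that these elements approximate the mapping well, as they do under semismoothness \cite{Kummer,QiSun}. De Oliveira and Ferreira \cite{OF} developed this theory for locally Lipschitz continuous vector fields on Riemannian manifolds. Their local and Kantorovich-type theorems concern the special class of fields with a small linearization error. Conditions of this kind are also present in methods based on graphical derivatives \cite{HKMP} and in recent semi-local results \cite{Roubal}. For the Newton iteration they cannot simply be removed: Kummer \cite{Kummer} found a regular function of one variable on which it cycles arbitrarily close to the zero. Yet regularity is all that Clarke's inverse function theorem \cite{Clarke} needs. It is therefore natural to ask how fast a singularity can be computed without the second hypothesis.

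In dimension one, bisection gives the rate $1/2$ for every function, however rough or ill-conditioned. Our aim is to obtain the corresponding result in dimension $n$. We construct a single method whose approximations after $k$ evaluations satisfy
\begin{equation}\label{eq:rate}
d(p_k,\bar p)\leq C\rho_n^{\,k},\qquad \rho_n:=\Big(\frac{n}{n+1}\Big)^{1/n},
\end{equation}
for some singularity $\bar p$, whenever the field has a regular singularity (Theorem~\ref{th:global}). Only the constant $C$ depends on the field. In fact, a pointwise condition {\bf A1} suffices, which is weaker than regularity and allows any nonzero index. For even $n$, no deterministic method has a better rate under {\bf A1} (Theorem~\ref{th:lower}). In all dimensions, the optimal asymptotic cost of accuracy $\varepsilon$ is thus $(n^2+O(n))\ln(1/\varepsilon)$ evaluations. For the smaller class of regular singularities, our lower bound is only of order $(n/\ln n)\ln(1/\varepsilon)$. Throughout, we count evaluations of the field, and not the arithmetic needed to choose where to evaluate it.

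Like the interval Newton method \cite{Moore,Alefeld}, our method intersects sets of possible Newton iterates. The difficulty is to choose each evaluation point so that a fixed fraction of the volume is discarded, whatever value is found there. For half-spaces this is done by Rado's centerpoint theorem \cite{Rado}. The closest earlier works are those of Chen, Li and Yannakakis \cite{CLY} and of Haslebacher, Lill, Schnider and Weber \cite{HLSW}. They derived centerpoint theorems from Brouwer's theorem, and found fixed points of $\ell_\infty$- and $\ell_p$-contractions with $O(n)$ and $O(n^2)$ evaluations per digit, respectively. From them we take the scheme of cutting at a centerpoint while a small ball around the solution survives. Polynomial-time algorithms for $\ell_p$-contractions, which also allow some uncertainty about the norm, have since appeared \cite{DFZ,FK}. In our setting there is no contraction and no norm adapted to the field. We use degree theory to prove a centerpoint theorem for general convex-valued models of the field, and Borsuk's theorem to handle many competing models at once. The lower bounds use resisting oracles in the sense of \cite{NY}.

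Section~\ref{sec:not} fixes the notation. Section~\ref{sec:na} contains a mean value theorem, condition {\bf A1} and the centerpoint theorem. In Section~\ref{sec:method}, we state the method, analyze its local, semi-local and global convergence, and prove that its rate is optimal. The examples in Section~\ref{sec:ex} show, in particular, that neither part of {\bf A1} can be dropped. Section~\ref{sec:con} lists the questions left open.

\section{Notation and Auxiliary Results}\label{sec:not}

Throughout, $M$ is a connected complete Riemannian manifold of dimension $n$, with distance $d$ and Levi-Civita connection $\nabla$. We write $r_q$ for the injectivity radius at $q$, and $P_{pq}$ for the parallel transport along the minimal geodesic from $p$ to $q$ when it is unique. Open and closed balls, in $M$ or in $\R^n$, are denoted by $B_r(\cdot)$ and $B_r[\cdot]$. Each $T_qM$ is identified with $\R^n$ by an orthonormal basis. For a set $\cA$ of linear operators, $\cA u:=\{Au:A\in\cA\}$.

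Let $X$ be a locally Lipschitz continuous vector field on $M$. A \emph{singularity} is a point where $X$ vanishes. The set ${\cal D}_X$ on which $X$ is differentiable has full measure, and $\nabla X$ is locally bounded on it \cite{OF}.

\begin{definition}[\cite{OF}]\label{def:clarke}
The \emph{Clarke generalized covariant derivative} $\partial X(p)$ is the convex hull of all limits of $P_{p_kp}\nabla X(p_k)P_{pp_k}$ with $p_k\in{\cal D}_X$ and $p_k\to p$. The field is \emph{regular} at $p$ if this compact set contains only non-singular operators.
\end{definition}

For $q\in M$ and $x\in T_qM$, let $F_q(x)$ be the parallel transport of $X(\exp_qx)$ back to $q$ along $t\mapsto\exp_q(tx)$. The \emph{pull-back} $F_q:\R^n\to\R^n$ is locally Lipschitz continuous, and one value of it costs one value of $X$.

For a closed ball $D\subset\R^n$ and a continuous $h:\partial D\to\R^n\setminus\{0\}$, let $\deg(h,D)$ be the Brouwer degree at $0$ of any continuous extension of $h$ to $D$. We use the following facts; see \cite[Chapter~1]{Deimling}.

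\begin{lemma}\label{le:deg}
The degree is invariant under homotopies that do not vanish on $\partial D$. It is zero if $h$ has an extension to $D$ without zeros. It is odd if $D$ is centered at $0$ and $h$ is odd (Borsuk's theorem).
\end{lemma}

The \emph{index} of an isolated singularity $p_*$ is $\deg(F_{p_*},B_r[0])$ for small $r>0$. We also need the Euclidean mean value inclusion.

\begin{lemma}\label{le:mv}
Let $F$ be Lipschitz continuous on a closed ball $D$, with $F'$ almost everywhere in a compact convex set $\mathcal B$. Then $F(x)-F(x')\in\mathcal B(x-x')$ for all $x,x'\in D$.
\end{lemma}
\begin{proof}
The derivatives of the mollifications of $F$ lie in $\mathcal B$. Integrate them along a segment in the interior of $D$ and pass to the limit.
\end{proof}

\section{Nonsmooth Analysis}\label{sec:na}

In this section, we describe what one value of $X$ reveals about the position of a singularity. We say that a compact convex set $\cA$ of operators on $T_qM$ \emph{encloses} $X$ on $B_R(q)$, where $R<r_q$, if $P_{pq}\nabla X(p)P_{qp}\in\cA$ for all $p\in B_R(q)\cap{\cal D}_X$. We say that $K$ \emph{bounds the curvature} on a set if the curvature tensor satisfies $\|\mathrm{Rm}(a,b)c\|\leq K\|a\|\|b\|\|c\|$ there.

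\begin{theorem}\label{th:mv}
Suppose that $\cA$ encloses $X$ on $B_R(q)$, that $K$ bounds the curvature on $B_R[q]$, and that $KR^2\leq1$. Let $L:=\max_{A\in\cA}\|A\|$. Then, for all $x,x'\in B_R[0]$,
\begin{align*}
d(\exp_qx,\exp_qx')&\leq(1+KR^2)\|x-x'\|,\\
\dist\big(F_q(x)-F_q(x'),\,\cA(x-x')\big)&\leq KR\,\big(3LR+2\|X(q)\|\big)\|x-x'\|.
\end{align*}
\end{theorem}
\begin{proof}
Fix $x\in B_R(0)$ and unit vectors $w,e$. Put $p:=\exp_qx$ and $\gamma(t,s):=\exp_q(t(x+sw))$. Let $j(t)$ be the Jacobi field $\partial_s\gamma(t,0)$ transported back to $q$. Then $j(0)=0$, $j'(0)=w$ and $\|j''\|\leq KR^2\|j\|$. Taylor's formula gives first $\max_{[0,1]}\|j\|\leq2$, and then $\|j(1)-w\|\leq KR^2$. The first inequality follows.

Let $E(t,s)$ be parallel in $t$ along $\gamma$, with $E(0,s)=e$. Since $D_sE(0,0)=0$ and $\|D_tD_sE\|=\|\mathrm{Rm}(\partial_t\gamma,\partial_s\gamma)E\|$, we have $\|D_sE(1,0)\|\leq2KR$. Assume that $p\in{\cal D}_X$, and let $A:=P_{pq}\nabla X(p)P_{qp}\in\cA$. Differentiating $\langle F_q(x+sw),e\rangle=\langle X(\gamma(1,s)),E(1,s)\rangle$ gives
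$$\langle F_q'(x)w,e\rangle=\langle Aj(1),e\rangle+\langle X(p),D_sE(1,0)\rangle.$$
Hence $\|F_q'(x)-A\|\leq LKR^2+2KR\|X(p)\|$. In the radial direction we have $F_q'(x)x=Ax$. Integration along almost every ray and continuity thus yield $\|X(p)\|\leq\|X(q)\|+LR$. Lemma~\ref{le:mv} completes the proof.
\end{proof}

For a singularity $p_*$ and $u\in T_{p_*}M$, the \emph{graphical derivative} $DX(p_*)(u)$ is the compact set of cluster points of $F_{p_*}(tu)/t$ as $t\downarrow0$. Consider the following condition.
\begin{itemize}
\item[{\bf A1.}] For every $u\neq0$ we have $0\notin\co DX(p_*)(u)$, and the index of $p_*$ is not zero.
\end{itemize}
By Lipschitz continuity, the first part implies that $p_*$ is isolated, so the index is defined. If $X$ is directionally differentiable at $p_*$, the first part only says that its derivatives in nonzero directions do not vanish.

\begin{proposition}\label{pr:reg}
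Every regular singularity satisfies {\bf A1}.
\end{proposition}
\begin{proof}
Let $\cA:=\partial X(p_*)$ and $\lambda:=\max_{V\in\cA}\|V^{-1}\|$. By Definition~\ref{def:clarke}, each closed $\epsilon$-neighborhood of $\cA$ encloses $X$ on all small balls around $p_*$. Theorem~\ref{th:mv} then gives $\dist(F_{p_*}(u),\cA u)=o(\|u\|)$. Thus $\co DX(p_*)(u)\subset\cA u$, which omits $0$ for $u\neq0$. Fix $V\in\cA$. For small $u\neq0$, both $F_{p_*}(u)$ and $Vu$ lie in the convex set $\{v:\dist(v,\cA u)<\|u\|/\lambda\}$, which omits $0$. By Lemma~\ref{le:deg}, the index is the sign of $\det V$.
\end{proof}

\begin{definition}
A \emph{model} assigns to each $(x,y)\in\R^n\times\R^n$ a possibly empty convex set $\Gamma(x,y)\subset\R^n\setminus\{0\}$, in such a way that $\{(x,y,v):v\in\Gamma(x,y)\}$ is open.
\end{definition}

One should read $\Gamma(x,y)$ as the set of values allowed at $x$ if the singularity is at $y$. To a polynomial map $g:\R^n\to\R^n$ we associate the model
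$$\Gamma_g(x,y):=\Big\{v:\Big\langle g\Big(\frac{x-y}{\|x-y\|}\Big),v\Big\rangle>\|x-y\|\Big\}\quad(x\neq y),\qquad \Gamma_g(y,y):=\emptyset.$$
The next lemma shows that countably many models describe all singularities satisfying {\bf A1}.

\begin{lemma}\label{le:g}
Let $p_*=\exp_qx_*$ satisfy {\bf A1}, with $\|x_*\|<r_q$. Then there exist a polynomial map $g$ with rational coefficients, $\delta>0$ and $\eta\in(0,1/2)$ such that
\begin{equation}\label{eq:margin}
F_q(x)\in\Gamma_g(x,y)\quad\text{whenever}\quad 0<\|x-x_*\|\leq\delta,\quad\|y-x_*\|\leq\eta\|x-x_*\|.
\end{equation}
Moreover, $\deg(F_q,D)\neq0$ for each closed ball $D\subset B_\delta[x_*]$ with $x_*$ in its interior.
\end{lemma}
\begin{proof}
Near $x_*$ we have $F_q(x)=Q(x)F_{p_*}(\psi(x))$, where $\psi:=\exp_{p_*}^{-1}\circ\exp_q$ is a local diffeomorphism and $Q$ is smooth with orthogonal values. Hence the local degree of $F_q$ at $x_*$ is the index up to sign. Also, the cluster set of $F_q(x_*+tu)/t$ is $Q(x_*)DX(p_*)(\psi'(x_*)u)$, whose convex hull omits $0$ for $u\neq0$.

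By separation, for each unit vector $u$ there is $a_u$ with $\langle a_u,F_q(x_*+tu)\rangle>4t$ for all small $t>0$. By Lipschitz continuity, $\langle a_u,F_q(x_*+tu')\rangle>3t$ for all $u'$ near $u$ and all small $t>0$. Glue finitely many $a_u$ by a partition of unity on the sphere, and approximate the result uniformly by a rational polynomial map $g$. For some $\delta>0$ we obtain
$$\langle g(u),F_q(x_*+tu)\rangle\geq2t,\qquad\|u\|=1,\quad0<t\leq\delta.$$
In particular, $x_*$ is the only zero in $B_\delta[x_*]$, which proves the assertion on the degree. The quotient $\|F_q(x_*+tu)\|/t$ is bounded and $g$ is uniformly continuous on the sphere. So, for small $\eta<1/2$ and $x,y$ as in \eqref{eq:margin}, the inner product defining $\Gamma_g(x,y)$ at $v=F_q(x)$ is at least $\frac32\|x-x_*\|>\|x-y\|$.
\end{proof}

We now prove the centerpoint theorem. Fix a finite or countable list of models $\Gamma_i$, weights $w_i>0$ with $\sum_iw_i\leq1$, and open subsets $S_i$ of a bounded set. Let $m:=\sum_iw_i\vol S_i$. We call $x$ a \emph{centerpoint} of the sets $S_i$ if
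\begin{equation}\label{eq:center}
\sum_iw_i\vol\{y\in S_i:v\in\Gamma_i(x,y)\}\leq\frac{n}{n+1}\,m,\qquad\forall~v\in\R^n.
\end{equation}

\begin{theorem}\label{th:center}
A closed ball $D$ contains a centerpoint under either of the following conditions:
\begin{itemize}
\item[(i)] there is a continuous $h:\partial D\to\R^n\setminus\{0\}$ with $\deg(h,D)\neq0$ such that $h(x)\in\Gamma_i(x,y)$ for all $x\in\partial D$, all $i$ and all $y\in S_i$;
\item[(ii)] $D$ is centered at $0$, and $0\notin\co\big(\Gamma_i(x,y)\cup-\Gamma_i(-x,y)\big)$ for all $x\in\partial D$, all $i$ and all $y\in S_i$.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that $m>0$. Let $W(x)$ be the set of vectors $v$ that violate \eqref{eq:center} at $x$. In a measure space of mass $m$, any $n+1$ sets of mass greater than $nm/(n+1)$ have a common point. Applied to the space of pairs $(i,y)$ with $y\in S_i$, this gives the following property:
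\begin{itemize}
\item[$(*)$] if $v_j\in W(x_j)$ for $j=0,\dots,n$, then there are $i$ and $y\in S_i$ with $v_j\in\Gamma_i(x_j,y)$ for all $j$.
\end{itemize}
Suppose that $W(x)\neq\emptyset$ for all $x\in D$. For fixed $v$, the left side of \eqref{eq:center} is lower semicontinuous in $x$, by the openness of the models and Fatou's lemma. So the sets $\{x:v\in W(x)\}$ form an open cover of $D$. A finite partition of unity gives a continuous $s:D\to\R^n$ with $s(x)\in\co W(x)$.

If $s(x)=0$, then by Carath\'eodory's theorem $0$ is a convex combination of $n+1$ elements of $W(x)$. By $(*)$ these lie in one set $\Gamma_i(x,y)$, which is convex and omits $0$. This is impossible, so $\deg(s,D)=0$.

Under (i), the same argument shows that $0\notin\co(W(x)\cup\{h(x)\})$ for $x\in\partial D$. The linear homotopy gives $\deg(s,D)=\deg(h,D)\neq0$. Under (ii), it shows that $0\notin\co(W(x)\cup-W(-x))$ for $x\in\partial D$. Then $s(x)-ts(-x)$, $t\in[0,1]$, joins $s$ to an odd map without vanishing on $\partial D$, so $\deg(s,D)$ is odd. Both cases are contradictory.
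\end{proof}

\section{The Newton--Bisection Method}\label{sec:method}

In this section, we study a method for the problem
$$\text{find}\quad p\in M\quad\text{such that}\quad X(p)=0.$$
Fix $q\in M$ and write $F:=F_q$. The \emph{Newton set} of a model $\Gamma$ at $x$ is
$$N_\Gamma(x):=\{y:F(x)\in\Gamma(x,y)\}.$$
To explain the name, let $\Gamma(x,y)=\cA(x-y)$ for $x\neq y$, where $\cA$ is an open convex set of non-singular operators. If $F(x)\neq0$, then $N_\Gamma(x)=\{x-A^{-1}F(x):A\in\cA\}$.

\medskip\hrule
\begin{algorithm}\label{alg:1}{\bf Newton--bisection method}
\begin{description}
\item[Step 0.] Take $q\in M$, balls $D=B_R[c]$ and $B_r(c)$ in $T_qM$, and models $\Gamma_i$ with weights $w_i$. Set $S_i^0:=B_r(c)$ for all $i$, and $k:=0$.
\item[Step 1.] Choose a centerpoint $x_k\in D$ of the sets $S_i^k$.
\item[Step 2.] Evaluate $X$ at $\exp_qx_k$. If it vanishes, stop.
\item[Step 3.] Set $S_i^{k+1}:=S_i^k\cap N_{\Gamma_i}(x_k)$ for all $i$. Let $p_{k+1}$ be the first point among $\exp_qx_0,\dots,\exp_qx_k$ at which $\|X\|$ is least. Increase $k$ by one and return to Step~1.
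\end{description}
\end{algorithm}
\hrule\medskip

Step~1 uses no evaluation of $X$. The centerpoints in $D$ form a compact set, so the choice can be made deterministic by taking the lexicographically first one.

\subsection{Local Convergence Analysis}

All our upper bounds come from the following volume estimate. Given a zero $x_*$ of $F$, put $e_k:=\min_{j<k}\|x_j-x_*\|$.

\begin{lemma}\label{le:vol}
Suppose that $B_{r_0}(x_*)\subset B_r(c)$ and that, for some $i$ and $\eta>0$, we have $F(x)\in\Gamma_i(x,y)$ whenever $x\in D\setminus\{x_*\}$ and $\|y-x_*\|\leq\eta\|x-x_*\|$. If Algorithm~\ref{alg:1} completes $k\geq1$ iterations, then $x_*\in S_i^k$ and
$$\min\{r_0,\eta e_k\}\leq r\,w_i^{-1/n}\rho_n^{\,k}.$$
\end{lemma}
\begin{proof}
The set $S_i^k$ contains the open ball around $x_*$ of radius $\min\{r_0,\eta e_k\}>0$. On the other hand, \eqref{eq:center} with $v=F(x_j)$ for $j=0,\dots,k-1$ gives $w_i\vol S_i^k\leq\rho_n^{nk}\vol B_r(c)$. Compare the volumes.
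\end{proof}

\begin{theorem}\label{th:local}
Let $x_*,g,\delta,\eta$ be as in Lemma~\ref{le:g}. Suppose that $2R\leq\delta$, $0<2r\leq\eta(R-r)$ and $\|c-x_*\|<r/2$. Then Algorithm~\ref{alg:1}, with the single model $\Gamma_g$ of weight $1$, is well-defined. Unless it stops at $p_*$, all the sets $S^k$ are nonempty and
$$e_k\leq4R\,\rho_n^{\,k},\qquad k=1,2,\dots.$$
\end{theorem}
\begin{proof}
The point $x_*$ is interior to $D$, and $D\subset B_{2R}[x_*]\subset B_\delta[x_*]$. For $x\in\partial D$ and $y\in B_r(c)$ we have $\|y-x_*\|<2r\leq\eta\|x-x_*\|$. By Lemma~\ref{le:g}, condition (i) of Theorem~\ref{th:center} holds at every iteration with $h=F$. So Step~1 can always be performed.

Lemma~\ref{le:vol} gives $x_*\in S^k$ and $\min\{r/2,\eta e_k\}\leq r\rho_n^k$. If the minimum is $\eta e_k$, then $e_k\leq R\rho_n^k$. Otherwise $\rho_n^k\geq1/2$, and $e_k\leq2R\leq4R\rho_n^k$.
\end{proof}

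\subsection{Semi-local Convergence Analysis}

We next give a Kantorovich-type theorem with explicit constants. Fix $q$ and $0<R<r_q$. Let $\cA_1,\cA_2,\dots$ be a finite or countable list of nonempty compact convex sets of non-singular operators on $T_qM$, with weights $w_i$. Put
$$\lambda_i:=\max_{A\in\cA_i}\|A^{-1}\|,\qquad L_i:=\max_{A\in\cA_i}\|A\|,\qquad\kappa_i:=\lambda_iL_i\geq1,$$
and define the models
\begin{equation}\label{eq:models}
\Gamma_i(x,y):=\big\{v:~\dist(v,\cA_i(x-y))<\|x-y\|/\lambda_i,~~\dist(v,\cA_ix)<R/\lambda_i\big\}.
\end{equation}

\begin{theorem}\label{th:kant}
Let $K$ bound the curvature on $B_R[q]$. Suppose that for some $i$, which need not be known, $\cA_i$ encloses $X$ on $B_R(q)$ and
$$2\lambda_i\|X(q)\|\leq R,\qquad16\,\kappa_iKR^2\leq1.$$
Then $X$ has exactly one singularity $p_*$ in $B_R[q]$. Algorithm~\ref{alg:1}, with $c=0$, $r=2R$ and the models \eqref{eq:models}, is well-defined. Until it stops at $p_*$, it satisfies
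$$d(p_k,p_*)\leq11\,\kappa_i^2R\,w_i^{-1/n}\rho_n^{\,k},\qquad k=1,2,\dots.$$
In particular, accuracy $\varepsilon\in(0,R)$ is reached within $\big\lceil(n+1)\big(n\ln(11\kappa_i^2R/\varepsilon)+\ln(1/w_i)\big)\big\rceil$ evaluations.
\end{theorem}
\begin{proof}
For any index $j$ and any $x\in\partial D$, the convex set $U_j(x):=\{v:\dist(v,\cA_jx)<R/\lambda_j\}$ omits $0$ and contains $\Gamma_j(x,y)\cup-\Gamma_j(-x,y)$. By Theorem~\ref{th:center}(ii), the algorithm is well-defined.

We now drop the index $i$. Since $2\|X(q)\|\leq LR$ and $4KR^2L\leq1/(4\lambda)$, Theorem~\ref{th:mv} gives
\begin{equation}\label{eq:sec}
\dist\big(F(x)-F(x'),\cA(x-x')\big)\leq\frac{\|x-x'\|}{4\lambda},\qquad x,x'\in D.
\end{equation}
Taking $x'=0$ shows that $\dist(F(x),\cA x)\leq3R/(4\lambda)$ on $D$. So for fixed $A\in\cA$ and all $x\in\partial D$, both $F(x)$ and $Ax$ lie in $U(x)$. Thus $\deg(F,D)=\pm1$, and $F$ has a zero $x_*\in D$. By \eqref{eq:sec},
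\begin{equation}\label{eq:bil}
\frac{3}{4\lambda}\|x-x_*\|\leq\|F(x)\|\leq\frac{5L}{4}\|x-x_*\|,\qquad x\in D,
\end{equation}
so this zero is unique.

Let $\eta:=1/(3\kappa)$, $x\in D\setminus\{x_*\}$ and $\|y-x_*\|\leq\eta\|x-x_*\|$. Using \eqref{eq:sec} again,
$$\lambda\dist\big(F(x),\cA(x-y)\big)\leq\Big(\frac14+\frac13\Big)\|x-x_*\|<\frac23\|x-x_*\|\leq\|x-y\|.$$
Hence $F(x)\in\Gamma(x,y)$, and Lemma~\ref{le:vol} applies with $r_0=R$. As $\eta e_k<R$, it gives $e_k\leq6\kappa Rw^{-1/n}\rho_n^k$. By \eqref{eq:bil}, the point of least residual is within $5\kappa e_k/3$ of $x_*$. By Theorem~\ref{th:mv}, $\exp_q$ increases distances in $D$ by a factor of at most $17/16$. This proves the error estimate. The evaluation bound follows from $\ln(1+1/n)\geq1/(n+1)$.
\end{proof}

\begin{remark}
The Kantorovich-type theorem of \cite{OF} bounds the linearization error by $\epsilon\,d(p,p')$ with $\epsilon\lambda<1/2$, which forces the generalized derivatives to be close to one another. In Theorem~\ref{th:kant} they may fill any compact convex set of non-singular operators. If this set is only known to be one of $N$ candidates, equal weights add just $(n+1)\ln N$ evaluations. The weighting of hypotheses is borrowed from online learning \cite{LW}.
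\end{remark}

\subsection{Global Convergence Analysis}

We now remove all prior knowledge of $X$ by enumeration, in the spirit of Levin's universal search \cite{Levin}. Consider the tuples $(q,c,R,r,g)$ in which $q$ belongs to a fixed countable dense subset of $M$, the point $c$ and the radii $R,r>0$ are rational, and $g$ is a rational polynomial map. Arrange them in a sequence in which each tuple occurs infinitely often.

\medskip\hrule
\begin{algorithm}\label{alg:2}{\bf Universal Newton--bisection method}
\begin{description}
\item[Step 0.] Set $\ell:=1$.
\item[Step 1.] Run Algorithm~\ref{alg:1} with the $\ell$-th tuple and the single model $\Gamma_g$ of weight $1$, reporting its approximations. Stop if it stops. Abandon the run as soon as $D$ contains no centerpoint, or after an iteration $k\geq1$ of the run for which $S^k=\emptyset$ or $\|X(p_k)\|>\ell\rho_n^k$.
\item[Step 2.] Increase $\ell$ by one and return to Step~1.
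\end{description}
\end{algorithm}
\hrule\medskip

This is our main convergence result.

\begin{theorem}\label{th:global}
Let $X$ be a locally Lipschitz continuous vector field on $M$ having a regular singularity or, more generally, a singularity that satisfies {\bf A1}. Then either Algorithm~\ref{alg:2} stops at a singularity, or there exist a singularity $\bar p$ and a constant $C$ such that the approximation $p_k$ reported after a total of $k$ evaluations satisfies
$$d(p_k,\bar p)\leq C\rho_n^{\,k},\qquad k=1,2,\dots.$$
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:reg}, some singularity $p_*$ satisfies {\bf A1}. Choose $q$ in the dense set with $d(q,p_*)<r_q$. Take $g$ from Lemma~\ref{le:g}, and then rational $R,r,c$ as in Theorem~\ref{th:local}. For this tuple, centerpoints always exist, $S^k\neq\emptyset$ and $\|X(p_k)\|\leq4RL\rho_n^k$, where $L$ is a Lipschitz constant of $F_q$ on $D$. The tuple occurs with an index $\ell\geq4RL$, and that run cannot be abandoned.

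Hence, if the algorithm does not stop, some run continues forever. It may belong to another tuple. From now on, let the notation refer to this run. The closures of the sets $S^k$ are nonempty, compact and nested, so they share a point $y$. Let $G:=\max_{\|u\|=1}\|g(u)\|$. Every $y'\in S^{j+1}$ satisfies $\|x_j-y'\|\leq G\|F(x_j)\|$, by the definition of $\Gamma_g$. Therefore $y$ satisfies the same inequality. It follows that the point of least residual among $x_0,\dots,x_{k-1}$ is within $G\ell\rho_n^k$ of $y$, and $F(y)=0$ by continuity. Put $\bar p:=\exp_qy$. The map $\exp_q$ is Lipschitz continuous on bounded sets, and the finitely many evaluations of earlier runs only change the constant.
\end{proof}

\begin{remark}
No assumption is made on the other singularities of $X$. The constant $C$ may be very large, in contrast with that of Theorem~\ref{th:kant}. If $M$ is compact with nonzero Euler characteristic, and all singularities satisfy the first part of {\bf A1}, then one of them has nonzero index by the Poincar\'e--Hopf theorem. So Theorem~\ref{th:global} applies in this case too.
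\end{remark}

\subsection{Optimality of the Rate}

Here $M=\R^n$. A \emph{method} is any deterministic rule that chooses $x_k$ from the germs of $F$ at $x_0,\dots,x_{k-1}$. It may thus use values, generalized derivatives and all other local information. It suffices to bound the errors of the points $x_k$ from below. Indeed, a method that reports other approximations can also evaluate $F$ at the one reported at step $k$ whenever $k$ is a perfect square, which adds only $o(k)$ evaluations.

\begin{theorem}\label{th:lower}
Let $n\geq2$, let $n'$ be the largest even integer with $n'\leq n$, and let $0<\rho<\rho_{n'}$. For every method there is a Lipschitz continuous $F:\R^n\to\R^n$ with a unique zero $x_*$, which satisfies {\bf A1}, such that
$$\inf_{k}\ \rho^{-k}\|x_k-x_*\|>0.$$
\end{theorem}

We first reduce the construction to a single scale. Let $\Omega$ be the closed unit ball of a norm, let $G:\R^n\to\R^n$ be Lipschitz continuous and positively homogeneous, and let $0<\delta<1/2$. A \emph{block with center $y$} is a Lipschitz continuous $f:\R^n\to\R^n$ such that
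$$y+2\delta\Omega\subset\Omega,\qquad f=G\ \text{ outside }\Omega,\qquad f=G(\cdot-y)\ \text{ on }y+\delta\Omega.$$
A family of blocks with a common Lipschitz constant \emph{resists $T$ evaluations} if, for every method, it contains a block on which the first $T$ points of the method avoid $y+2\delta\Omega$.

\begin{lemma}\label{le:nest}
Suppose that a family of blocks resists $T$ evaluations, and fix a method. Then there are blocks $f_j$ in the family, with centers $y_j$, for which the following holds. Put $c_0:=0$, $c_{j+1}:=c_j+\delta^jy_j$ and $\Omega_j:=c_j+\delta^j\Omega$. Let $F_0:=G$, and obtain $F_{j+1}$ from $F_j$ by replacing it on $\Omega_j$ with $\delta^jf_j((\cdot-c_j)/\delta^j)$. Then $F_j$ converges uniformly to a Lipschitz continuous $F$ that vanishes at $x_*:=\lim c_j$, and the points of the method on $F$ satisfy $\inf_k\delta^{-k/T}\|x_k-x_*\|>0$.
\end{lemma}
\begin{proof}
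Assume inductively that $F_j=G(\cdot-c_j)$ on $\Omega_j$ and that the first $jT$ points on $F_j$ avoid $c_j+2\delta^j\Omega$. Changes inside $\Omega_j$ do not affect these points. The germ of $F_{j+1}$ at any point is determined by the germ of $f_j$ at the rescaled point. So the subsequent points, rescaled, are those of a method applied to $f_j$. Choose $f_j$ so that the next $T$ points avoid $c_{j+1}+2\delta^{j+1}\Omega$. This set lies in $\Omega_j$, so the induction continues.

By homogeneity of $G$, the pieces agree on $\partial\Omega_j$. Hence the $F_j$ have a common Lipschitz constant and converge uniformly. Also $F_j(c_j)=0$, and $F=F_j$ outside $\Omega_j$. Since $x_*\in\Omega_j$, we get $x_k-x_*\notin\delta^j\Omega$ for all $k<jT$.
\end{proof}

Now let $n$ be even. The idea is to color the directions with $n+1$ colors, and to answer each evaluation with a vector that excludes one color for $x-x_*$. Excluding the rarest color keeps a fraction $n/(n+1)$ of the candidates. The obstacle is that many candidates may lie on the boundary between two colors. We overcome it by giving opposite directions the same color and by putting the boundaries in general position.

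For $u,w\neq0$, let $s(u,w)$ be the sine of the angle between the lines $\R u$ and $\R w$. It equals the norm of the difference of the orthogonal projections onto these lines, so it obeys the triangle inequality. Moreover,
\begin{equation}\label{eq:sine}
\|u\|\,s(u,w)=\dist(u,\R w)\leq\|u-w\|.
\end{equation}
Fix a unit vector $e$ and define
$$h(u):=2\,\frac{\langle u,e\rangle}{\|u\|^2}\,u-e,\qquad G(u):=\|u\|h(u),\qquad G(0):=0.$$
Then $\|h(u)\|=1$, $\|h(u)-h(w)\|\leq2s(u,w)$, and $G$ is Lipschitz continuous. On the unit sphere, the preimages of $e$ under $h$ are $e$ and $-e$, with local degrees $1$ and $(-1)^n$. Thus $G$ has index $2$ at the origin. This is the only place where the parity of $n$ is used.

Fix $0<\epsilon<1/10$, and put $\theta:=n/(n+1)-3\epsilon$ and $\beta:=\epsilon/(2n)$. Choose $\tau\in(0,1)$ with $3\ln(1/\beta)\leq\epsilon\ln(1/\tau)$, and let $\alpha:=\tau^3/(300n^2)$. For a finite set $A\subset\Z^n\setminus\{0\}$, write
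$$I(u):=\big\{a\in A:|\langle a,u\rangle|\geq\max_{a'\in A}|\langle a',u\rangle|-\tfrac13\big\}.$$
We choose $A$ with two properties:
\begin{itemize}
\item[(a)] $s(a,u)\leq\alpha$ whenever $\|u\|\geq1/3$ and $a\in I(u)$;
\item[(b)] for any $2n$ distinct elements $a_1,a_1',\dots,a_n,a_n'$ of $A$ and any signs, the vectors $a_1\pm a_1',\dots,a_n\pm a_n'$ are linearly independent.
\end{itemize}
To obtain it, take a fine net of the unit sphere and perturb it slightly to rational points that avoid the finitely many polynomial relations excluded by (b). Then multiply by a large common denominator.

Let $v_0,\dots,v_n$ be unit vectors forming a regular simplex centered at $0$. Then $\langle v_i,v_j\rangle=-1/n$ for $i\neq j$, and the simplex has inradius $1/n$. So we can give each $a\in A$ a color $\col(a)\in\{0,\dots,n\}$ with
\begin{equation}\label{eq:col}
\langle v_{\col(a)},h(a)\rangle\geq1/n.
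\end{equation}
We call a color $i$ \emph{admissible} for $(x,y)$ if $\|x-y\|\geq1/3$ and no element of $I(x-y)$ has color $i$.

\begin{lemma}\label{le:game}
There is a constant $C$ such that, for all large $H$ and some integer
$$T\geq\frac{(n-\epsilon)\ln H-C}{\ln(1/\theta)},$$
the following holds. If points $x_1,\dots,x_T\in\R^n$ are presented one at a time, each $x_t$ can be answered at once with a color $i_t$, so that some $y\in\Z^n\cap B_H[0]$ makes $i_t$ admissible for $(x_t,y)$ for all $t$.
\end{lemma}
\begin{proof}
We keep a set $S$ of candidates, initially $\Z^n\cap B_H[0]$. Let $\Delta(S)$ be the largest area of a triangle with vertices in $S$. For $|S|\geq2$, a \emph{reduction} replaces $S$ by a subset $S'$ of one of three types:
\begin{itemize}
\item[(1)] $|S'|\geq\epsilon|S|/|A|^2$, and $S'$ has smaller affine dimension than $S$;
\item[(2)] $|S'|\geq\beta|S|$ and $\diam S'\leq\tau\diam S$;
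\item[(3)] $|S'|\geq\beta|S|$ and $\Delta(S')<\tau\Delta(S)$.
\end{itemize}

\emph{Claim.} If $|S|\geq1/\epsilon$ and $S$ admits no reduction, then for every $x$ some color is admissible for $(x,y)$ for at least $\theta|S|$ points $y\in S$.

At most one point of $S$ has $\|x-y\|<1/3$, and we call the others \emph{far}. Suppose first that at most $2\epsilon|S|$ far points have $|I(x-y)|\geq2$. Each of the other far points determines one color. The rarest color then fails for at most $|S|/(n+1)+2\epsilon|S|+1$ points, as required.

Suppose now that more than $2\epsilon|S|$ far points have $|I(x-y)|\geq2$. For each of them, choose distinct $a,a'\in I(x-y)$ and $b=a\pm a'$ with $|\langle b,x-y\rangle|\leq1/3$. For a given $b$, this inequality determines the integer $\langle b,y\rangle$. If $\langle b,\cdot\rangle$ is not constant on $S$, the inequality holds for fewer than $\epsilon|S|/|A|^2$ points, since (1) is unavailable. Up to sign there are at most $|A|^2$ vectors $b$. So for more than $\epsilon|S|$ far points, the chosen $b$ is orthogonal to $S-S\neq\{0\}$.

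By (b), a maximal disjoint family among the corresponding pairs $\{a,a'\}$ has at most $n-1$ members. Every such pair meets one of them. Consequently, there is $a\in A$ for which
$$S':=\{y\text{ far}:a\in I(x-y)\}$$
has at least $\beta|S|$ points. Choose a color $i$ with $\langle v_i,h(a)\rangle\leq0$, and let $S''$ be the set of far points for which $i$ is not admissible. If $|S''|<\beta|S|$, the color $i$ proves the claim. We show that $|S''|\geq\beta|S|$ is impossible.

By \eqref{eq:col}, every $a'$ of color $i$ has $s(a,a')\geq1/(2n)$. Since $\alpha\leq1/(8n)$, property (a) gives
$$s(a,x-y')\leq\alpha,\qquad s(a,x-y'')\geq\frac{3}{8n},\qquad s(x-y',x-y'')\geq\frac1{4n}$$
for $y'\in S'$ and $y''\in S''$. Let $d:=\diam S$. By \eqref{eq:sine}, $\|x-y'\|\leq4nd$. So $S'$ lies within distance $\omega:=4n\alpha d\leq d/2$ of the line $\Lambda:=x+\R a$. Since (2) is unavailable, there are $y_1,y_2\in S'$ with $\|y_1-y_2\|>\tau d$, and $y_3\in S''$ with $\|y_3-x\|>\tau d/2$. Thus $\dist(y_3,\Lambda)\geq3\tau d/(16n)$.

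Moving a vertex of a triangle by $\omega$ changes its area by at most $\omega/2$ times the length of the opposite side. Projecting the vertices that belong to $S'$ onto $\Lambda$, one at a time, we obtain
$$\Delta(S')\leq3\omega d=12n\alpha d^2,\qquad
\Delta(S)\geq\frac12(\tau d-2\omega)\frac{3\tau d}{16n}-2\omega d\geq\Big(\frac{3\tau^2}{32n}-12n\alpha\Big)d^2.$$
By the choice of $\alpha$, this gives $\Delta(S')<\tau\Delta(S)$. Then (3) is available, a contradiction. The claim is proved.

Before each answer, apply reductions until none is available. Then answer with the color given by the claim, and keep only the candidates for which it is admissible. Over the whole process there are at most $n$ reductions of type (1). Nonzero diameters lie in $[1,2H]$ and nonzero areas lie in $[1/2,2H^2]$. So there are at most $2+3\ln(2H)/\ln(1/\tau)$ reductions of types (2) and (3). By the choice of $\tau$, all reductions together keep a fraction at least $(\epsilon/|A|^2)^n\beta^2(2H)^{-\epsilon}$ of the candidates. Thus, through the first $T$ answers, $|S|\geq C_1H^{n-\epsilon}\theta^T$ with $C_1>0$ independent of $H$, provided that this bound is at least $1/\epsilon$. Take the largest such $T$.
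\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $n$ be even, and fix $\epsilon$ with $\theta^{1/(n-\epsilon)}>\rho$. Put
$$r:=\frac{1}{12\max_{a\in A}\|a\|},\qquad R:=40nH,\qquad\delta:=\frac rR.$$
By Lemma~\ref{le:game}, we can fix $H\geq1$ so large that $\delta^{1/T}>\rho$.

\emph{The blocks.} Fix Lipschitz continuous functions $\psi,\chi:\R^n\to[0,1]$, where $\psi=1$ near $0$, $\psi=0$ outside $B_r(0)$, $\chi=1$ on $B_{R/2}[0]$ and $\chi=0$ outside $B_R(0)$. Suppose that a method presents its $t$-th point $x_t$, $1\leq t\leq T$. If $\|x_t\|\leq R-1$, let $\phi_t$ be the constant field $-v_{i_t}$, with $i_t$ from Lemma~\ref{le:game}. Otherwise let $\phi_t:=G$. Put
$$\mu_t(x):=\psi(x-x_t)\prod_{l<t}\big(1-\psi(x-x_l)\big),$$
and answer with the germ of $\sum_{l\leq t}\mu_l\phi_l$ at $x_t$. At the end, take $y$ from Lemma~\ref{le:game} and define
$$f(x):=\sum_{t=1}^T\mu_t(x)\phi_t(x)+\Big(1-\sum_{t=1}^T\mu_t(x)\Big)G\big(x-\chi(x)y\big).$$
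This is a convex combination. Near $x_t$ we have $\sum_{l\leq t}\mu_l=1$, so all the answers are germs of $f$. Since $\|x_t-y\|\geq1/3>2r$, we have $f=G(\cdot-y)$ on $B_r[y]$. Also $f=G$ outside $B_R[0]$, and the Lipschitz constant of $f$ is bounded independently of the method. Thus the maps $f(R\,\cdot)/R$ are blocks for the Euclidean ball $\Omega$, and they resist $T$ evaluations.

\emph{A sign property.} Let $\|z-y\|\leq r/(20n)$ and $\|x-y\|\geq r$, and let $a\in A$ maximize $|\langle a,x-z\rangle|$. We claim that
\begin{equation}\label{eq:sign}
\langle v_{\col(a)},f(x)\rangle\geq\frac r{2n}.
\end{equation}
It suffices to check each field that has positive weight at $x$. For a constant field $-v_{i_t}$, the vectors $x-z$ and $x_t-y$ differ by at most $2r$. Their inner products with elements of $A$ thus differ by at most $1/6$, so $a\in I(x_t-y)$. By admissibility, $\col(a)\neq i_t$ and $\langle v_{\col(a)},-v_{i_t}\rangle=1/n$.

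Each remaining field has the value $G(w)$, where $w=x-\xi y$ and $\xi\in[0,1]$. If $\|x\|\leq R/2$, then $\xi=1$, $\|w\|\geq r$ and $\|w-(x-z)\|\leq r/(20n)$. Otherwise $\|w\|\geq(20n-1)H$ and $\|w-(x-z)\|\leq2H$. In both cases $s(w,x-z)\leq1/(8n)$ by \eqref{eq:sine}. Property (a), applied to a large multiple of $x-z$, gives $s(a,x-z)\leq\alpha$. Hence $s(a,w)\leq1/(4n)$, and \eqref{eq:col} yields $\langle v_{\col(a)},G(w)\rangle\geq\|w\|/(2n)$. This proves \eqref{eq:sign}.

\emph{The limit field.} Lemma~\ref{le:nest} gives $F$ and $x_*$ with the required error bound. Since $x_*\in\Omega_{j+1}$, we have
$$\|x_*-c_j\|\leq\delta^j(H/R+\delta)\leq\delta^j/(20n)$$
for every $j$. So in the coordinates of each block, $x_*$ is a point $z$ as in \eqref{eq:sign}. Rescaling \eqref{eq:sign} on each $\Omega_j\setminus\Omega_{j+1}$ gives
$$\langle v_{\col(a)},F(x_*+u)\rangle\geq\frac{\delta}{4n}\|u\|$$
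whenever $x_*+u\in\Omega$ and $a$ maximizes $|\langle a,u\rangle|$. The same $a$ serves for all positive multiples of $u$, so the first part of {\bf A1} holds. As $F=G$ outside $\Omega$, the zero is unique. By (a) and \eqref{eq:col}, we also have $\langle v_{\col(a)},G(u)\rangle>0$ for $u\neq0$. So the linear homotopy from $F(x_*+u)$ to $G(u)$ does not vanish on small spheres, and the index is $2$.

For odd $n$, use the field $(x,t)\mapsto(F(x),t)$ on $\R^{n-1}\times\R$. A method for such fields induces a method for $F$, and the product field satisfies {\bf A1} whenever $F$ does.
\end{proof}

\section{Some Examples}\label{sec:ex}

We begin with a variant of the absolute value field of \cite{OF} that is not semismooth.

\begin{example}
Let $\varphi:\R^n\to\R^n$ apply the function $t\mapsto t\sin(\ln|t|)/\sqrt2$, extended by $0$ at $0$, to each coordinate. This function is $1$-Lipschitz and has no one-sided derivative at $0$. Let $A$ be a matrix for which all elements of $\cA:=\{A-\mathrm{diag}(\xi):\xi\in[-1,1]^n\}$ are non-singular. For $p=(p',p_{n+1})$ on the sphere $\mathbb S^n$, define
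$$Y(p):=(Ap'-\varphi(p'),0),\qquad X(p):=(I-pp^T)Y(p).$$
At points of differentiability, $\nabla X(p)w=(I-pp^T)Y'(p)w-\langle p,Y(p)\rangle w$. So the north pole $p_*$ is a singularity with $\partial X(p_*)\subset\cA$. It is regular, and Theorem~\ref{th:global} gives the rate $\rho_n$ however close $\cA$ is to a singular matrix.
\end{example}

The remaining examples use Lemma~\ref{le:nest}. The first shows that regularity alone allows neither superlinear convergence nor a rate independent of $n$.

\begin{example}\label{ex:reg}
Let $G$ be the identity, $\Omega:=[-1,1]^n$, $a_i:=3(n+1-i)$, $\gamma:=1-1/(3n)$ and $R:=6n+4$. For $\sigma\in\{\pm1\}^n$, let $f(x):=x-\Phi(x)$, where
$$\Phi_i(x):=\sigma_i\max\Big\{0,\ \min\big\{a_i,\ \gamma(R-\|x\|_\infty),\ \min_{l<i}\gamma(\sigma_lx_l-1)\big\}\Big\}.$$
The map $\Phi$ is $\gamma$-Lipschitz in the maximum norm. It vanishes outside $R\Omega$ and equals $y:=(\sigma_ia_i)_i$ on $y+\Omega$. At the $t$-th point $x$ of a method, choose $\sigma_t$ so that $\sigma_tx_t\leq0$, where $x_t$ here denotes the $t$-th coordinate. Near this point $\Phi_i=0$ for $i>t$, so the germ depends only on $\sigma_1,\dots,\sigma_t$. Moreover, $\|x-y\|_\infty\geq3$. Hence the blocks $f(R\,\cdot)/R$ resist $n$ evaluations with $\delta=1/R$.

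For the resulting $F$, the map $x\mapsto x-F(x)$ is $\gamma$-Lipschitz in the maximum norm, so $F$ is regular everywhere. Therefore no method has a rate below $(6n+4)^{-1/n}$ at all regular singularities.
\end{example}

The next example shows that the convex hull is essential, both in {\bf A1} and in Definition~\ref{def:clarke}. It hides the zero at the end of a path, as in lower bounds for Brouwer fixed points \cite{HPV}.

\begin{example}
Let $n\geq2$, let $G$ be the identity and $\Omega$ the Euclidean ball, and fix $T$. Take $2T+1$ equally spaced unit vectors $u_i$ in a plane. Choose $r<1/2$ of order $1/T$ such that the balls $B_r[u_i]$ are disjoint. Choose $r'<r/2$ of order $1/T^2$ such that the tubes $U_i:=[0,u_i]+B_{2r'}[0]$ are disjoint outside $B_r(0)$. The flow of a cut-off constant field gives a diffeomorphism $\Psi_i$, supported in $U_i$, with $\Psi_i(x)=x-u_i$ on $B_{r'}[u_i]$.

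Start with $f$ equal to the identity and $z=0$. We maintain that $f(x)=x-z$ on $B_{r'}[z]$ and that all answered points lie outside $B_r[z]$. When the $t$-th point arrives, choose $i$ such that $z+U_i$ contains none of the earlier points and $B_r[z+u_i]$ contains none of the $t$ points. At most $2t-1$ indices are excluded. Replace $f$ by $f(z+\Psi_i(\cdot-z))$ and $z$ by $z+u_i$, and then answer. Earlier germs are unchanged.

After rescaling by $T+1$, we have a finite family of diffeomorphisms that resists $T$ evaluations with $\delta$ of order $T^{-3}$. The maps $F_j$ of Lemma~\ref{le:nest} are diffeomorphisms whose derivatives and inverse derivatives are uniformly bounded. So $F$ is a bi-Lipschitz homeomorphism of index $1$, and $0\notin DF(x_*)(u)$ for $u\neq0$. Since $\delta^{1/T}\to1$, no rate depending only on $n$ is possible for such fields.
\end{example}

Finally, the condition on the index cannot be dropped.

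\begin{example}
Let $G(x):=\|x\|e$ for a unit vector $e$, let $\Omega$ be the Euclidean ball, and let $\delta:=1/(5T)$. Run a method for $T$ steps on the field $\max\{1,\|x\|\}e$. The ball $\Omega$ contains $T+1$ disjoint closed balls of radius $2\delta$, so the method misses one of them, say $B_{2\delta}[y]$. On it, replace the field by $\varphi(\|x-y\|)e$, where $\varphi(t)=t$ on $[0,\delta]$ and $\varphi$ is affine on $[\delta,2\delta]$ with $\varphi(2\delta)=1$. These blocks resist $T$ evaluations. The resulting field satisfies the first part of {\bf A1} and has index $0$. Again $\delta^{1/T}\to1$.
\end{example}

\section{Conclusions}\label{sec:con}

We showed that a locally Lipschitz continuous vector field with a regular singularity can be solved at the rate \eqref{eq:rate}, without semismoothness and independently of conditioning. The properties responsible for this are convexity and a nonzero index, and neither can be omitted. Under these two properties, $(n/(n+1))^{1/n}$ is the optimal deterministic rate in every even dimension. Several questions remain. For odd $n\geq3$, we have located the optimal rate only in $[\rho_{n-1},\rho_n]$. For regular singularities, a gap remains between Example~\ref{ex:reg} and Theorem~\ref{th:global}. Finally, we have no efficient procedure for Step~1 of Algorithm~\ref{alg:1}, and it would be useful to identify classes of enclosures that admit one.

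\end{document}
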